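\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\mathbb{P}^{\operatorname{true}}}
\newcommand{\Vt}{V^{\operatorname{true}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}[defn]{Example}
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}
\newtheorem{s_asu}[defn]{Standing Assumption}

\title[Exact Conditions for a Linear Price of Robustness]{Exact Conditions for a Linear Difference between the Values of Robust and Non-Robust Markov Decision Problems}
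\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the value function of a Markov decision problem and that of its Wasserstein-robust counterpart differ by at most a multiple of the radius of the ambiguity set. Neufeld and Sester proved such a bound when the discount factor $\alpha$ and the Lipschitz constant $L_P$ of the transition kernel satisfy $\alpha L_P<1$. For the class of systems with additive noise of an arbitrary law $\mu$, we show that the exact condition is $\alpha L_P\kappa(\mu)<1$, where $\kappa(\mu)\in[0,1]$ is given explicitly by the tangent spaces of $\mu$. In particular, the restriction on $\alpha L_P$ can be dropped if and only if $\mu$ has a density. For an individual smooth system whose noise is a mixture of densities on submanifolds, we show that the bound holds uniformly over all finite extensions of the decision problem if and only if the linearized system can be stabilized by corrections of the action and of the noise. With finitely many actions, this happens exactly when $\alpha L_P<1$ holds after a change of the metric.
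\\ \\
\textbf{Keywords: }{Markov Decision Process, Wasserstein Uncertainty, Tangent Space of a Measure, Stabilizability}
\end{abstract}

\maketitle

\section{Introduction}
A Markov decision problem asks for a policy that maximizes the expected discounted reward under a given transition kernel. An agent who has only an estimate of this kernel may instead optimize against the worst kernel in a Wasserstein-ball of radius $\varepsilon$ around her estimate, see \cite{NSS}, \cite{Yang}. If the ball contains the true kernel, the resulting robust value $V$ is a lower bound for the true value $\Vt$, and $\Vt-V$ is the price of this guarantee.

Neufeld and Sester \cite{NS} showed that this price is at most linear in $\varepsilon$, uniformly in the initial state, provided that
\begin{equation}\label{eq_NS}
\alpha L_P<1.
\end{equation}
Here $\alpha$ is the discount factor and $L_P$ is the Lipschitz constant of the true kernel. This is also the classical condition for Lipschitz continuity of value functions \cite{Hinderer}. It is restrictive: for $\alpha=0.99$ it excludes every system that can stretch distances by two percent in one step. Our goal is to find out what should take its place.

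Several works address neighbouring questions. In \cite{ZSY}, the effect of model errors is bounded in terms of the Lipschitz constant of the value function. For a fixed policy, Harder and Peitz \cite{HP} show that without \eqref{eq_NS} the value function is in general only H\"older continuous, and that Gaussian noise makes it differentiable. Wang and Blanchet \cite{WB} prove that the robust value function is Lipschitz for every $L_P$, with a constant of order $1/\varepsilon$. Sharp worst-case bounds in terms of Lipschitz constants are obtained for a continuous-time model in \cite{GYK}. First-order expansions in $\varepsilon$ over a finite horizon, where no condition like \eqref{eq_NS} arises, are derived in \cite{BW} and \cite{MW}. To our knowledge, no necessary and sufficient condition that accounts for the noise has been published.

We give two such conditions. Theorem~\ref{thm_noise} concerns the dynamics $X_{t+1}=f(X_t,a_t)+\xi_{t+1}$, where the law $\mu$ of the noise is \emph{arbitrary}. The linear bound holds for all $L_P$-Lipschitz $f$ if and only if
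\[
\alpha L_P\,\kappa(\mu)<1,\qquad\text{where}\qquad \kappa(\mu)=\max_{\|h\|=1}\int \dist\big(h,T_\mu(\xi)\big)\,\mu(\D\xi)
\]
and $T_\mu(\xi)$ is the tangent space of $\mu$ at $\xi$. Theorem~\ref{thm_system} concerns \emph{one given} system $X_{t+1}=F(X_t,a_t,\xi_{t+1})$. It characterizes the linear bound, required uniformly over finite extensions of the problem, by a stabilizability property of the linearized system. It also provides a converse to the theorem of \cite{NS}: for finitely many actions and stratified noise, \eqref{eq_NS} is \emph{necessary up to a change of the metric}.

We use the following ideas from other areas. The tangent space and the duality formula in Lemma~\ref{lem_tangent}(ii) go back to \cite{BCJ} and \cite{BBD}. This space is also known as the decomposability bundle, see \cite{AM}, \cite{ABM}, and the fact that $\kappa(\mu)=0$ forces a density rests on a theorem of De Philippis and Rindler \cite{DPR}. Compensating a perturbation of the state by one of the noise, and truncating the metric, are established ways to prove sufficient conditions for regularity and mixing \cite{Krylov}, \cite{HM}, \cite{Shirikyan}. Metrics adapted to a kernel appear as bisimulation metrics in \cite{FPP}. They can be recovered from test functions built with both maxima and minima \cite{vBW}, whereas the value functions of a single agent provide only maxima. This is the main difficulty in our converse. The idea of testing a bound on all finite extensions is borrowed from Paulsen's characterization of operators that are similar to a contraction \cite{Paulsen}.

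Section~\ref{sec_setting} fixes the setting. Section~\ref{sec_main} states the results and gives examples, and Section~\ref{sec_proofs} contains the proofs.

\section{Setting}\label{sec_setting}

\subsection{Setting}
The state space is $\R^d$, the action set $A\subseteq\R^m$ is compact, and $\alpha\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm and $\Lip(v)$ for the Lipschitz constant of a function $v$. We fix $q\in\N$ and equip the set $\mathcal M_1^q(\R^d)$ of probability measures with finite $q$-th moment with the Wasserstein-distance $d_{W_q}$. Given a center $\widehat\PP$ and a radius $\varepsilon>0$, the ambiguity set is
\[
\mathcal P(x,a):=\big\{\PP\in\mathcal M_1^q(\R^d)~\big|~d_{W_q}(\PP,\widehat\PP(x,a))\le\varepsilon\big\}.
\]

To describe the noise, let $\sigma$ be a finite $\R^k$-valued Borel measure on $\R^k$, with total variation $\|\sigma\|_{\rm TV}$. For $\delta>0$ put
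\[
[\sigma]_\delta:=\sup\Big\{\int\nabla\varphi\cdot\D\sigma~\Big|~\varphi\in C_c^1(\R^k),~\|\nabla\varphi\|\le1,~|\varphi|\le\delta\Big\},\qquad[\sigma]:=\lim_{\delta\downarrow0}[\sigma]_\delta .
\]
By a cut-off argument, the supremum is the same over $\varphi\in C^1(\R^k)$. We call $\sigma$ \emph{flat} if $[\sigma]=0$.

\begin{defn}\label{def_tangent}
Let $\mu$ be a probability measure on $\R^k$. A field $\tau\in L^1(\mu;\R^k)$ is called tangent if $\tau\mu$ is flat. The tangent spaces $T_\mu(\xi)\subseteq\R^k$ form the $\mu$-a.e.\ unique Borel family of linear subspaces such that $\tau$ is tangent if and only if $\tau(\xi)\in T_\mu(\xi)$ for $\mu$-a.e.\ $\xi$. We set
\[
\kappa(\mu):=\max_{\|h\|=1}\int\dist\big(h,T_\mu(\xi)\big)\,\mu(\D\xi),\qquad\kappa_\delta(\mu):=\max_{\|h\|=1}[h\mu]_\delta .
\]
We call $\mu$ stratified if $\mu=\sum_j\mu_j$ is a countable sum in which each $\mu_j$ has a density with respect to the surface measure of an embedded $C^1$-submanifold $M_j$ of some dimension in $\{0,\dots,k\}$.
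\end{defn}

Lemma~\ref{lem_tangent} shows that $T_\mu$ exists, and that for stratified $\mu$ it consists of the usual tangent spaces of the $M_j$. Discrete laws, laws with a density, degenerate Gaussian laws, and countable mixtures of these are stratified.

\subsection{Problem Formulation and Standing Assumptions}

\begin{s_asu}[Reward]\label{asu_r}
The reward $r:\R^d\times A\times\R^d\to\R$ is bounded, and it is $L_r$-Lipschitz in each of its three arguments.
\end{s_asu}

\begin{s_asu}[Kernels]\label{asu_P}
The maps $\Pt,\widehat\PP:\R^d\times A\to\mathcal M_1^q(\R^d)$ are continuous, and $\Pt(x,a)\in\mathcal P(x,a)$ for all $(x,a)$. For some $L_P\in(0,\infty)$,
\[
d_{W_q}\big(\Pt(x,a),\Pt(x',a)\big)\le L_P\|x-x'\|\qquad\text{for all }x,x'\in\R^d,~a\in A.
\]
\end{s_asu}

No relation between $\alpha$ and $L_P$ is assumed. Let $V$ be the largest expected value of $\sum_{t\ge0}\alpha^tr(X_t,a_t,X_{t+1})$ that the agent can guarantee when the transition laws are chosen from $\mathcal P$, and let $\Vt$ be the optimal value under $\Pt$. By \cite[Theorem~2.7 and Proposition~3.1]{NSS}, the right-hand side of
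\begin{equation}\label{eq_bellman}
V(x)=\sup_{a\in A}\inf_{\PP\in\mathcal P(x,a)}\int\big(r(x,a,x')+\alpha V(x')\big)\,\PP(\D x')
\end{equation}
defines an $\alpha$-contraction of $C_b(\R^d)$ whose fixed point is $V$. The same holds for $\Vt$ with $\mathcal P(x,a)$ replaced by $\{\Pt(x,a)\}$.

Our second theorem lets the agent keep track of a discrete variable, such as her current contract or position.

\begin{defn}\label{def_ext}
A finite extension consists of a finite set $Z$ and, for each $z\in Z$, a reward $r_z$ as in Assumption~\ref{asu_r} and a finite non-empty set $\cQ(z)$ of probability measures on $Z$. Its robust value is the unique solution in $C_b(\R^d\times Z)$ of
\begin{equation}\label{eq_bellman_ext}
V(x,z)=\max_{Q\in\cQ(z)}\sum_{z'\in Z}Q(z')\,\sup_{a\in A}\inf_{\PP\in\mathcal P(x,a)}\int\big(r_{z'}(x,a,x')+\alpha V(x',z')\big)\,\PP(\D x'),
\end{equation}
and $\Vt(x,z)$ is defined in the same way with $\{\Pt(x,a)\}$. The extension is normalized if $L_r=1$ and $|r_z|\le1$ for all $z$.
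\end{defn}

In each period the agent thus selects a lottery $Q$, observes its outcome $z'$, and then acts. The dynamics of $x$ and their ambiguity are unchanged. Stopping options and switching costs can be modelled in this way, and for $|Z|=1$ we recover \eqref{eq_bellman}.

\section{Main Results}\label{sec_main}

We begin with additive noise, that is, with kernels
\begin{equation}\label{eq_additive}
\Pt(x,a)=\operatorname{Law}\big(f(x,a)+\xi\big),\qquad\xi\sim\mu,
\end{equation}
where $f:\R^d\times A\to\R^d$ is continuous and $L_P$-Lipschitz in $x$.

\begin{thm}\label{thm_noise}
Let $\mu\in\mathcal M_1^q(\R^d)$ be arbitrary, and let Assumptions~\ref{asu_r} and \ref{asu_P} hold.
\begin{itemize}
\item[(i)] Suppose that $\alpha L_P\kappa(\mu)<1$. Then $\alpha L_P\kappa_\delta(\mu)<1$ for all small $\delta>0$. For each such $\delta$, every kernel \eqref{eq_additive}, and every $x_0\in\R^d$,
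\begin{equation}\label{eq_main_bound}
0\le\Vt(x_0)-V(x_0)\le\frac{2\varepsilon}{1-\alpha}\left(L_r+\alpha\max\left\{\frac{L_r(1+L_P)}{1-\alpha L_P\kappa_\delta(\mu)},\frac{\|r\|_\infty}{(1-\alpha)\delta}\right\}\right).
\end{equation}
\item[(ii)] Suppose that $\alpha L_P\kappa(\mu)\ge1$. Then there are a kernel \eqref{eq_additive} and a reward, both independent of the action, such that with $\widehat\PP=\Pt$
\[
\lim_{\varepsilon\downarrow0}\ \frac1\varepsilon\sup_{x_0\in\R^d}\big(\Vt(x_0)-V(x_0)\big)=\infty .
\]
\item[(iii)] Case (i) applies for all $\alpha$ and $L_P$ if and only if $\mu$ is absolutely continuous with respect to the Lebesgue measure.
\end{itemize}
\end{thm}

\begin{rem}
The dimension enters \eqref{eq_main_bound} only through $\kappa_\delta(\mu)$. For Gaussian noise with covariance $s^2I$, integration by parts gives $\kappa_\delta\le\delta/s$, so the choice $\delta=s/(2L_P)$ yields a dimension-free bound for all $\alpha$ and $L_P$. For discrete noise $\kappa=1$, and \eqref{eq_NS} cannot be improved. If $\mu$ consists of atoms of total mass $p$ and a part with a density, then $\kappa=p$.
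\end{rem}

\begin{exa}[Noise on a sphere]
Let $\mu$ be uniform on the unit sphere of $\R^d$, $d\ge2$, and let $h$ be a unit vector. Then $\kappa(\mu)=\E|\xi\cdot h|$. For $d=2$ the exact condition is $\alpha L_P<\pi/2$, and for large $d$ the threshold is asymptotic to $\sqrt{\pi d/2}$.

Here the failure in (ii) occurs at a fixed state and for bounded $f$. Put $\psi(x):=\min\{|\|x\|-1|,1\}$, $f:=L_P\psi h$ and $r(x,a,x'):=-\psi(x')$. If $\|x_0\|=1$, then $\Vt(x_0)=0$. Shifting only the first transition by $\varepsilon h$ gives $\psi(X_t)/\varepsilon\to L_P^{t-1}\prod_{i=1}^t|\xi_i\cdot h|$ as $\varepsilon\downarrow0$. For $\widehat\PP=\Pt$, Fatou's lemma therefore yields
\[
\liminf_{\varepsilon\downarrow0}\frac{\Vt(x_0)-V(x_0)}{\varepsilon}\ge\kappa(\mu)\sum_{t=0}^\infty\big(\alpha L_P\kappa(\mu)\big)^t .
\]
\end{exa}

We now turn from a class of systems to a single one.

\begin{asu}[Smooth dynamics]\label{asu_F}
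The set $A$ is finite or convex, and $\Pt(x,a)$ is the law of $F(x,a,\xi)$ for $\xi\sim\mu\in\mathcal M_1^q(\R^k)$. The map $F:\R^d\times\R^m\times\R^k\to\R^d$ is $C^1$ and satisfies the following for some $C_F\ge1$.
\begin{itemize}
\item[(i)] The operator norms of $D_xF$ and $D_aF$ are at most $\Lambda(\xi):=C_F(1+\|\xi\|)$.
\item[(ii)] $C_F^{-1}\|\xi-\xi'\|\le\|F(x,a,\xi)-F(x,a,\xi')\|\le C_F\|\xi-\xi'\|$ for all $x,\xi,\xi'$ and $a\in A$.
\item[(iii)] $DF$ is uniformly continuous on $\R^d\times A\times B$ for every bounded $B\subseteq\R^k$.
\end{itemize}
\end{asu}

Let $C_A(a)$ be the convex cone of all $b\in\R^m$ with $a+sb\in A$ for all small $s\ge0$. It equals $\{0\}$ if $A$ is finite. Let $N:\R^d\times\R^d\to[0,\infty)$ be a Borel function such that $N(x,h)$ is continuous in $h$ and bounded by a multiple of $\|h\|$. We define
\begin{align*}
J_N(x,a,h,b)&:=\int\inf_{\tau\in T_\mu(\xi)}N\big(F,\;D_xF\,h+D_aF\,b+D_\xi F\,\tau\big)\,\mu(\D\xi),\\
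\Phi N(x,h)&:=\sup_{a\in A}\ \inf_{b\in C_A(a)}\big\{\|b\|+\alpha J_N(x,a,h,b)\big\},
\end{align*}
where $F$ and its derivatives are evaluated at $(x,a,\xi)$. Finally, put
\[
N_0:=0,\qquad N_{n+1}(x,h):=\|h\|+\Phi N_n(x,h).
\]
Then $N_n$ is the least expected cost $\sum_{t<n}\alpha^t(\|h_t\|+\|b_t\|)$ of steering the linearized system
\[
h_{t+1}=D_xF\,h_t+D_aF\,b_t+D_\xi F\,\tau_t
\]
under the worst choice of nominal actions. The correction $b_t$ of the action is chosen before $\xi_{t+1}$ is seen. The correction $\tau_t\in T_\mu(\xi_{t+1})$ of the noise is free and is chosen afterwards, without knowledge of the later noise.

\begin{thm}\label{thm_system}
Let Assumption~\ref{asu_F} hold, and consider the following statements.
\begin{itemize}
\item[(a)] There is $C<\infty$ such that $0\le\Vt-V\le C\varepsilon$ for every normalized finite extension, every $\varepsilon>0$, and every center $\widehat\PP$ as in Assumption~\ref{asu_P}.
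\item[(b)] The linearized system is stabilizable, i.e., $\sup\{N_n(x,h)\mid n\in\N,~x\in\R^d,~\|h\|=1\}<\infty$.
\item[(c)] There are a metric $\varrho$ on $\R^d$ that is bi-Lipschitz equivalent to $\min\{\|x-x'\|,1\}$ and a constant $L_\varrho<1/\alpha$ such that the $1$-Wasserstein-distance $d^\varrho_{W_1}$ induced by $\varrho$ satisfies
\[
d^\varrho_{W_1}\big(\Pt(x,a),\Pt(x',a)\big)\le L_\varrho\,\varrho(x,x')\qquad\text{for all }x,x'\in\R^d,~a\in A.
\]
\end{itemize}
Then the following holds.
\begin{itemize}
\item[(i)] For every $\mu$, (b) implies (a). If $A$ is finite, then (b) implies (c) and (c) implies (a).
\item[(ii)] If $\mu$ is stratified, then (a) and (b) are equivalent. If in addition $A$ is finite, then all three statements are equivalent.
\end{itemize}
\end{thm}

The constant in (a) may depend on $F$, $A$, $\mu$ and $\alpha$. We make no claim about the necessity of (b) for a single system whose noise is not stratified.

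\begin{exa}[Autocorrelated time series]
As in \cite[Remark~3.2]{NS}, let the state $x=(y_1,\dots,y_\ell)$ record the last $\ell$ values of a time series. Let $F(x,a,\xi)=(y_2,\dots,y_\ell,f(x,a)+\xi)$, where $Df$ is bounded and uniformly continuous and $\mu$ has a density. The choice $b=0$, $\tau=-D_xf\,h$ removes any deviation within $\ell$ steps, so $N_n(x,h)\le\ell\|h\|$. Hence the linear bound holds for every $\alpha$, however large $Df$ is.
\end{exa}

\begin{exa}[Linear systems]
Let $F=Mx+f(a)+\Sigma\xi$ satisfy Assumption~\ref{asu_F}, and let $\mu$ have a density. Let $H$ be the smallest $M$-invariant subspace containing the range of $\Sigma$. Let $\lambda$ be the spectral radius of the map induced by $M$ on $\R^d/H$, with $\lambda=0$ if $H=\R^d$. Then (a) holds if and only if $\alpha\lambda<1$.

Indeed, by the pole-shifting theorem \cite{Sontag} some matrix $M+\Sigma G$ has spectral radius $\lambda$, and $\tau=Gh$ gives (b) if $\alpha\lambda<1$. Conversely, suppose that $N_n(x,h)\ge p\cdot h$ for all $x,h$ and some $p\perp H$. Choosing $a$ to minimize $p\cdot f$ on $A$ gives $\Phi N_n(x,h)\ge\alpha p\cdot Mh$. By induction, $N_n(x,h)\ge\sum_{t<n}\alpha^t\dist(M^th,H)$, so (b) fails if $\alpha\lambda\ge1$.
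\end{exa}

\begin{exa}[Coin toss with random stakes]
Let $A$ be a singleton, let $L>1$, and let
\[
Y_{t+1}=LY_t+\omega_{t+1}(2+\sin W_t),\qquad W_{t+1}=U_{t+1},
\]
with independent fair signs $\omega_t$ and standard normal $U_t$. Here $T_\mu=\{0\}\times\R$, and the first component of the linearized system is $Lh_1+\omega\cos(w)h_2$. Jensen's inequality gives $N_n(x,h)\ge|h_1|\sum_{t<n}(\alpha L)^t$. So (a) and (c) fail if $\alpha L\ge1$.

On the other hand, $Y_2-LY_1$ has a density and is independent of $(Y_1,W_2)$. By \eqref{eq_smoothing} below, the transition operator $P$ satisfies $\Lip(P^2v)\le\frac12\Lip(v)+C\|v\|_\infty$. For $|Z|=1$ the value function is therefore Lipschitz, and by Lemma~\ref{lem_gap} the linear bound holds for every reward and every $\alpha$. Thus the extensions cannot be omitted from (a). Smoothing over several steps protects the value of a fixed reward, but not the values of decision problems.
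\end{exa}

\section{Proof of the Main Results}\label{sec_proofs}
The lemmas of Section~\ref{sec_aux} are combined in Sections~\ref{sec_proof_noise} and \ref{sec_proof_system}. Throughout, we write $Pv(x,a):=\int v\,\D\Pt(x,a)$.

\subsection{Auxiliary Results}\label{sec_aux}

\begin{lem}\label{lem_gap}
For a finite extension, put $K:=\max_z\Lip(\Vt(\cdot,z))\in[0,\infty]$.
\begin{itemize}
\item[(i)] We have $0\le\Vt-V\le2\varepsilon(L_r+\alpha K)/(1-\alpha)$.
\item[(ii)] If $\widehat\PP=\Pt$, then $K\le L_r+L_P\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\|\Vt-V\|_\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Since $\Pt(x,a)\in\mathcal P(x,a)$, value iteration gives $V\le\Vt$. Put $\Delta:=\|\Vt-V\|_\infty$.

(i) Every $\PP\in\mathcal P(x,a)$ has $1$-Wasserstein-distance at most $2\varepsilon$ from $\Pt(x,a)$. Hence
\[
\int(r_{z'}+\alpha V)\,\D\PP\ge\int(r_{z'}+\alpha\Vt)\,\D\Pt(x,a)-2\varepsilon(L_r+\alpha K)-\alpha\Delta .
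\]
Inserting this into \eqref{eq_bellman_ext} gives $\Delta\le2\varepsilon(L_r+\alpha K)+\alpha\Delta$.

(ii) If $\|x-y\|\le\varepsilon/L_P$, then $\Pt(y,a)\in\mathcal P(x,a)$ for all $a$. By \eqref{eq_bellman_ext} and $V\le\Vt$, we get $V(x,z)\le\Vt(y,z)+L_r\|x-y\|$, and so
\[
\Vt(x,z)-\Vt(y,z)\le\Delta+L_r\|x-y\|.
\]
For arbitrary $x\neq y$, cut the segment between them into $\lceil L_P\|x-y\|/\varepsilon\rceil$ equal pieces, add these inequalities, and let $\varepsilon\downarrow0$.
\end{proof}

The next proof uses the following result \cite[Corollary~1.12]{DPR}. \emph{Let $\sigma_1,\dots,\sigma_k$ be finite $\R^k$-valued measures on $\R^k$ whose distributional divergences are finite measures. Let $\nu$ be a finite positive measure with $\nu\ll|\sigma_i|$ for all $i$, such that the vectors $\D\sigma_i/\D|\sigma_i|$ span $\R^k$ at $\nu$-a.e.\ point. Then $\nu$ is absolutely continuous with respect to the Lebesgue measure.}

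\begin{lem}\label{lem_tangent}
Let $\mu$ be a probability measure on $\R^k$.
\begin{itemize}
\item[(i)] The spaces $T_\mu(\xi)$ of Definition~\ref{def_tangent} exist.
\item[(ii)] For all $h\in\R^k$ we have $[h\mu]=\int\dist(h,T_\mu(\xi))\,\mu(\D\xi)$. Moreover, $\kappa_\delta(\mu)\downarrow\kappa(\mu)$ as $\delta\downarrow0$.
\item[(iii)] We have $\kappa(\mu)=0$ if and only if $\mu$ is absolutely continuous.
\item[(iv)] If $\mu$ is stratified, then $T_\mu(\xi)=T_\xi M_j$ for $\mu_j$-a.e.\ $\xi$.
\end{itemize}
\end{lem}
\begin{proof}
The seminorms $[\cdot]_\delta$ are bounded by $\|\cdot\|_{\rm TV}$, so the flat measures form a closed linear space. It contains every measure whose divergence is a finite measure. Since $g\nabla\varphi=\nabla(g\varphi)-\varphi\nabla g$, it is stable under multiplication by $g\in C_c^1(\R^k)$. By approximation in $L^1(|\sigma|)$, the product of a flat measure $\sigma$ with any bounded Borel function is then flat.

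(i) Take a dense sequence $(\tau_j)$ of tangent fields and let $T_\mu(\xi)$ be the span of the vectors $\tau_j(\xi)$. Every tangent field takes its values in $T_\mu$ almost everywhere. Conversely, let $\tau\in L^1(\mu;\R^k)$ take its values in $T_\mu$. On each set of a suitable countable Borel partition, $\tau$ is a combination of finitely many $\tau_j$ with bounded Borel coefficients. Hence $\tau$ is tangent.

(ii) The orthogonal projection of $h$ onto $T_\mu$ is a tangent field, which gives ``$\le$''. For the converse, embed $C_c^1(\R^k)$ into $C_0(\R^k;\R^k)\times C_0(\R^k)$, with the maximum of the two norms, by $\varphi\mapsto(\nabla\varphi,\varphi/\delta)$. The theorems of Hahn--Banach and Riesz provide a vector measure $\sigma$ such that
\begin{equation}\label{eq_HB}
\|\sigma\|_{\rm TV}\le[h\mu]_\delta\quad\text{and}\quad\operatorname{div}(h\mu-\sigma)\text{ is a finite measure.}
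\end{equation}
Let $s\mu$ be the part of $\sigma$ that is absolutely continuous with respect to $\mu$. Then $(h-s)\mu$ is the restriction of the flat measure $h\mu-\sigma$ to a Borel set, so $h-s\in T_\mu$ almost everywhere. Thus
\[
[h\mu]_\delta\ge\int\|s\|\,\D\mu\ge\int\dist(h,T_\mu)\,\D\mu .
\]
The convergence of $\kappa_\delta$ follows from Dini's theorem on the unit sphere.

(iii) If $\mu$ has a density, then $h\mu$ is a limit in total variation of smooth compactly supported fields, and hence flat. Conversely, let $\kappa(\mu)=0$ and $\eta>0$. Apply \eqref{eq_HB} to the basis vectors $e_1,\dots,e_k$, with $\delta$ so small that the resulting measures $\sigma_i$ have total variation at most $\eta$. Define $s_i$ as above. On $G:=\{\sum_i\|s_i\|<1\}$ the vectors $e_i-s_i$ are linearly independent. So the quoted result applies to the measures $e_i\mu-\sigma_i$ and to $\nu=\mu|_G$. Since $\mu(G^c)\le k\eta$ and $\eta$ is arbitrary, $\mu$ is absolutely continuous.

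(iv) Let $\Psi$ be a local parametrization of $M_j$. Write the restriction of $\mu_j$ to a compact part of the chart as the image of $g(u)\D u$ under $\Psi$. The image $\sigma$ of $\partial_l\Psi(u)g(u)\D u$ satisfies $\int\nabla\varphi\cdot\D\sigma=\int\partial_l(\varphi\circ\Psi)\,g\,\D u$. Approximating $g$ in $L^1$ by $C_c^1$-functions and integrating by parts shows that $\sigma$ is flat. Hence $T_\xi M_j\subseteq T_\mu(\xi)$ for $\mu_j$-a.e.\ $\xi$.

Now let $G\in C_c^1(\R^k)$. The functions $n^{-1}\arctan(nG)$ tend to zero uniformly, and their gradients converge boundedly to $\mathbf 1_{\{G=0\}}\nabla G$. So $\int_{B\cap\{G=0\}}\nabla G\cdot\tau\,\D\mu=0$ for every tangent $\tau$ and every Borel set $B$. Applying this to local defining functions of $M_j$ gives the reverse inclusion.
\end{proof}

Mollification and the definition of $\kappa_\delta$ show that every bounded Lipschitz function $v$ satisfies
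\begin{equation}\label{eq_smoothing}
\Lip\Big(y\mapsto\int v(y+\xi)\,\mu(\D\xi)\Big)\le\kappa_\delta(\mu)\max\big\{\Lip(v),\|v\|_\infty/\delta\big\}.
\end{equation}

In the remaining lemmas Assumption~\ref{asu_F} is in force, and (a), (b) refer to Theorem~\ref{thm_system}.

\begin{lem}\label{lem_lyapunov}
Let (b) hold, and let $K_0\ge1$ be the supremum in (b). For $n$ large enough, $N:=N_n$ is positively homogeneous in $h$, uniformly continuous on $\R^d\times\{\|h\|\le1\}$, and satisfies
\[
\|h\|\le N(x,h)\le K_0\|h\|,\qquad\Phi N(x,h)\le N(x,h)-\tfrac12\|h\|.
\]
If $A$ is finite, then $N(x,-h)=N(x,h)$.
\end{lem}
\begin{proof}
Homogeneity and, for finite $A$, symmetry follow by induction. So does uniform continuity, starting from $N_1=\|h\|$. To see this, put $w:=D_xF\,h+D_aF\,b$. If $n\ge1$ and $N_n(F,w+D_\xi F\tau)\le N_n(F,w)$, then
\begin{equation}\label{eq_tau}
\|\tau\|\le C_F\|D_\xi F\tau\|\le C_F(1+K_0)\|w\|.
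\end{equation}
Similarly, for $\|h\|\le1$ only corrections with $\|b\|\le K_0\int\Lambda\,\D\mu$ can improve on $b=0$. For $\xi$ in a bounded set, the integrand of $J_{N_n}$ is therefore uniformly continuous in $(x,h)$, uniformly in $a$, $\xi$ and the relevant $b$. It is also bounded by $K_0\Lambda(\xi)(\|h\|+\|b\|)$. Thus $N_{n+1}$ is uniformly continuous.

Next, $\Phi$ is monotone and $\Phi(cN)\ge c\,\Phi N$ for $c\in[0,1]$. We claim that $N_n\ge c_nN_{n+1}$ with $c_n:=1-(1-1/K_0)^n$. This is clear for $n=0$. If it holds for $n$, then
\[
N_{n+1}\ge\|h\|+c_n\Phi N_{n+1}=c_nN_{n+2}+(1-c_n)\|h\|\ge c_{n+1}N_{n+2}.
\]
Consequently $\Phi N_n=N_{n+1}-\|h\|\le N_n+(1-c_n)K_0\|h\|-\|h\|$, and $c_n\to1$.
\end{proof}

With $N$ as in Lemma~\ref{lem_lyapunov}, let $\cL_\delta$ be the set of all $v:\R^d\to\R$ such that
\begin{equation}\label{eq_L}
v(x)-v(x+w)\le\min\Big\{\delta,\int_0^1N(x+sw,w)\,\D s\Big\}\qquad\text{for all }x,w\in\R^d .
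\end{equation}
This set is convex and closed under maxima and uniform limits, and its elements are $K_0$-Lipschitz. A Lipschitz function with oscillation at most $\delta$ belongs to $\cL_\delta$ if and only if
\[
\limsup_{s\downarrow0}\frac{v(x)-v(x+sh)}{s}\le N(x,h)\qquad\text{for all }x\text{ and }\|h\|=1.
\]
By the uniform continuity of $N$, the mollifications of any $v\in\cL_\delta$ lie in $(1+o(1))\cL_\delta$. So $\cL_\delta\cap C^1$ is uniformly dense in $\cL_\delta$.

\begin{lem}\label{lem_contraction}
Let (b) hold. There is $\delta>0$ with the following property. For all $x\in\R^d$, $a\in A$ and $\|h\|=1$ there is $b\in C_A(a)$ such that
\[
\|b\|-\alpha\frac{\D}{\D s}\Big|_{s=0}Pv(x+sh,a+sb)\le N(x,h)-\tfrac14\qquad\text{for all }v\in\cL_\delta\cap C^1.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem_lyapunov}, we can choose $b\in C_A(a)$ with $\|b\|+\alpha J_N(x,a,h,b)\le N(x,h)-\frac38$. In particular, $\|b\|\le K_0$. Put $w(\xi):=D_xF\,h+D_aF\,b$. We claim that there is a compact set $\mathcal K\subseteq L^1(\mu;\R^k)$ of tangent fields, independent of $(x,a,h,b)$, that contains a field $\tau$ with
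\begin{equation}\label{eq_near_opt}
\int N\big(F,w+D_\xi F\tau\big)\,\D\mu\le J_N(x,a,h,b)+\tfrac1{16}.
\end{equation}

Let $\Pi(\xi)$ be the orthogonal projection onto $T_\mu(\xi)$. By Lusin's theorem, there is a compact set $E$ on which $\Pi$ is continuous and for which $K_0(1+K_0)\int_{E^c}\Lambda\,\D\mu\le\frac1{32}$. Put $g(\xi,u):=N(F,w(\xi)+D_\xi F\,\Pi(\xi)u)$. By \eqref{eq_tau}, for $\xi\in E$ the function $g(\xi,\cdot)$ has a minimizer in a fixed closed ball $B$. The functions $g(\cdot,u)$ are equicontinuous on $E$, uniformly in $u\in B$ and in $(x,a,h,b)$.

Fix a finite Borel partition $(E_j)$ of $E$ such that all these functions oscillate by at most $\frac1{64}$ on each $E_j$. Let $\mathcal K$ consist of the fields $\sum_j\mathbf 1_{E_j}\Pi u_j$ with $u_j\in B$. Taking for $u_j$ a minimizer at some point of $E_j$ proves \eqref{eq_near_opt}.

By Dini's theorem, we can fix $\delta$ such that $C_FK_0[\tau\mu]_\delta\le\frac1{16}$ for all $\tau\in\mathcal K$. For $v\in\cL_\delta\cap C^1$, the chain rule gives
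\[
-\frac{\D}{\D s}\Big|_{s=0}Pv(x+sh,a+sb)=-\int\nabla v(F)\cdot(w+D_\xi F\tau)\,\D\mu+\int\nabla_\xi(v\circ F)\cdot\tau\,\D\mu .
\]
The first term is at most the left-hand side of \eqref{eq_near_opt}. The function $\xi\mapsto v(F(x,a,\xi))-v(0)$ is bounded by $\delta$ and is $C_FK_0$-Lipschitz, so the second term is at most $\frac1{16}$. The assertion follows from the choice of $b$.
\end{proof}

Let $\cW$ be the closure, under locally uniform convergence, of the set of all functions $4\Vt(\cdot,z)$ that arise from normalized finite extensions.

\begin{lem}\label{lem_W}
Let (a) hold.
\begin{itemize}
\item[(i)] For some $K\ge1$, all elements of $\cW$ are $K$-Lipschitz and bounded by $K$. In particular, $\cW$ is compact.
\item[(ii)] The set $\cW$ is convex, contains $0$, and contains the supremum of each of its non-empty subsets.
\item[(iii)] If $v\in\cW$ and $\rho:\R^d\times A\to[-4,4]$ is $4$-Lipschitz in each argument, then the function $x\mapsto\max_{a\in A}\{\rho(x,a)+\alpha Pv(x,a)\}$ belongs to $\cW$.
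\end{itemize}
\end{lem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem_gap}(ii) and the Arzel\`a--Ascoli theorem.

Zero rewards give $0\in\cW$. Any two extensions can be merged by taking their disjoint union. Given labels $z_1,z_2$, add a new label $z$. The choice $\cQ(z)=\cQ(z_1)\cup\cQ(z_2)$ produces the maximum of the two values, and $\cQ(z)=\theta\cQ(z_1)+(1-\theta)\cQ(z_2)$ produces their convex combination. By (i), arbitrary suprema are locally uniform limits of finite maxima. This proves (ii).

For (iii), let first $v=4\Vt(\cdot,z)$. Add a label $z_1$ with $\cQ(z_1)=\cQ(z)$ and $r_{z_1}=\rho/4$, and a label $z_2$ whose only lottery is the point mass at $z_1$. Then $4\Vt(\cdot,z_2)$ is the required function. The general case follows by approximation, since $\{\Pt(x,a)\mid a\in A\}$ is tight for each $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_noise}}\label{sec_proof_noise}
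Write $L:=L_P$ and $\kappa:=\kappa(\mu)$. Part (iii) is Lemma~\ref{lem_tangent}(iii).

\medskip\noindent
(i) The first claim follows from Lemma~\ref{lem_tangent}(ii). Let $K$ be the maximum in \eqref{eq_main_bound}, and let $v_n$ be the non-robust value iterates started from $v_0=0$. Then $\|v_n\|_\infty\le\|r\|_\infty/(1-\alpha)\le K\delta$. If $\Lip(v_n)\le K$, then \eqref{eq_smoothing} gives
\[
\Lip(v_{n+1})\le L_r(1+L)+\alpha L\kappa_\delta(\mu)K\le K.
\]
Hence $\Lip(\Vt)\le K$, and Lemma~\ref{lem_gap}(i) yields \eqref{eq_main_bound}.

\medskip\noindent
(ii) Note that $\kappa>0$ and $L>1$. By Lemma~\ref{lem_gap}(ii), it suffices to find $f$ and $r$ for which $\Vt$ is not Lipschitz. Let $h$ be a unit vector with $[h\mu]=\kappa$. Define
\[
S_0:=0,\quad S_t:=\kappa(1+\alpha LS_{t-1}),\qquad m_0:=1,\quad m_t:=2+\alpha L(S_{t-1}+m_{t-1}).
\]
Since $\alpha L\kappa\ge1$, we have $S_t\ge t\kappa$.

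\smallskip\noindent\emph{Step 1: construction.}
Fix $n\in\N$, and put $\eta:=1/m_n$ and $\ell_0:=1$. Since $[h\mu]_\delta\ge\kappa$ for every $\delta$, we can successively choose $\varphi_t\in C_c^1(\R^d)$ and then $\ell_t\in(0,1]$, for $t=1,\dots,n$, such that
\begin{equation}\label{eq_phi}
\|\nabla\varphi_t\|\le1,\qquad L|\varphi_t|\le\ell_{t-1},\qquad\Big|\int h\cdot\nabla\varphi_t(\xi+sh)\,\mu(\D\xi)-\kappa\Big|\le\eta\quad\text{for }|s|\le\ell_t .
\end{equation}
Choose $R$ such that all $\varphi_t$ vanish outside the ball of radius $R-1$ around the origin and $\mu(\|\xi\|>R)\le\eta$. For $t=0,\dots,n$, let $B_t$ be the closed ball of radius $R+1$ around $y_t:=(c+tD)h$, where $c$ and $D$ are chosen below. Let the reward depend only on the current state, and set
\[
f:=y_0,\quad r:=0\quad\text{on }B_0,\qquad f(x):=y_{t-1}+L\varphi_t(x-y_t)h,\quad r(x):=\varphi_t(x-y_t)\quad\text{on }B_t,~t\ge1.
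\]
If $x\in B_t$ and $x'\in B_{t'}$ with $t\ne t'$, then $\|f(x)-f(x')\|\le|t-t'|D+2$ and $\|x-x'\|\ge|t-t'|D-2R-2$. As $L>1$, for large $D$ the balls are disjoint and $f$ is $L$-Lipschitz on their union.

We carry out this construction for every $n\in\N$. On the $n$-th chain of balls, $\|f(x)-x\|\le D+R+2$, whatever the value of $c$. Choosing the offsets $c$ successively large enough therefore keeps the chains disjoint and keeps $f$ $L$-Lipschitz on their union. Since $f$ takes values in the line $\R h$, McShane's theorem extends it to an $L$-Lipschitz map on $\R^d$. Setting $r:=0$ outside the balls gives a $1$-Lipschitz reward with $|r|\le1$.

\smallskip\noindent\emph{Step 2: $\Vt$ is not Lipschitz.}
Suppose that $\Lip(\Vt)\le K$ for some $K\ge1$. Then $w(y):=\int\Vt(y+\xi)\,\mu(\D\xi)$ is $K$-Lipschitz, and $\Vt=r+\alpha\,w\circ f$. On the $n$-th chain, put
\[
g_t(s):=w(y_t+sh)-S_ts,\qquad|s|\le\ell_t .
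\]
Since $\Vt$ is constant on $B_0$, we have $\Lip(g_0)\le K\eta$. For $t\ge1$ and $\|\zeta\|\le R+1$,
\[
\Vt(y_t+\zeta)=(1+\alpha LS_{t-1})\varphi_t(\zeta)+\alpha g_{t-1}\big(L\varphi_t(\zeta)\big).
\]
Therefore
\begin{align*}
g_t(s)={}&(1+\alpha LS_{t-1})\Big(\int\varphi_t(\xi+sh)\,\mu(\D\xi)-\kappa s\Big)\\
&+\alpha\int_{\|\xi\|\le R}g_{t-1}\big(L\varphi_t(\xi+sh)\big)\,\mu(\D\xi)+\int_{\|\xi\|>R}\Vt(y_t+sh+\xi)\,\mu(\D\xi).
\end{align*}
By \eqref{eq_phi}, $\Lip(g_t)\le(1+\alpha LS_{t-1})\eta+\alpha L\Lip(g_{t-1})+K\eta$. Induction gives $\Lip(g_t)\le K\eta m_t$, and in particular $\Lip(g_n)\le K$. Hence
\[
n\kappa\le S_n\le\Lip(w)+\Lip(g_n)\le2K
\]
for every $n$, which is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm_system}}\label{sec_proof_system}
For a reward $r$ of a normalized extension, the function $\bar r(x,a):=\int r(x,a,x')\,\Pt(x,a)(\D x')$ is bounded by $1$. It is Lipschitz in each argument with constant $\bar L:=1+\int\Lambda\,\D\mu$.

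\medskip\noindent
(i) \emph{(b) implies (a).} Take $\delta$ from Lemma~\ref{lem_contraction}, and put $K_1:=\max\{4\bar L,2/((1-\alpha)\delta)\}$. For $v\in\cL_\delta\cap C^1$, let
\[
u(x):=\max_{a\in A}\big\{\bar r(x,a)+\alpha K_1Pv(x,a)\big\}.
\]
The function $u$ is Lipschitz, and its oscillation is at most $2+\alpha K_1\delta\le K_1\delta$. Given $x$ and $\|h\|=1$, let $a$ attain the maximum at $x$, and take $b$ from Lemma~\ref{lem_contraction}. Using the action $a+sb$ at $x+sh$, we obtain
\[
\limsup_{s\downarrow0}\frac{u(x)-u(x+sh)}s\le\bar L(1+\|b\|)+K_1\big(N(x,h)-\tfrac14-\|b\|\big)\le K_1N(x,h).
\]
So $u\in K_1\cL_\delta$, and by density this holds for all $v\in\cL_\delta$. Since $\cL_\delta$ is convex and closed under maxima, the non-robust value iterates of a normalized extension, started from $0$, stay in $K_1\cL_\delta$ for every $z$. Thus $\Lip(\Vt(\cdot,z))\le K_0K_1$, and Lemma~\ref{lem_gap}(i) gives (a).

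\smallskip\noindent
\emph{(b) implies (c) if $A$ is finite.} In this case $N$ is symmetric, so $\cL_\delta=-\cL_\delta$. Put $\varrho(x,x'):=\sup_{v\in\cL_\delta}(v(x)-v(x'))$. Since $\min\{\|\cdot-x'\|,\delta\}\in\cL_\delta$, this is a metric with
\[
\min\{\|x-x'\|,\delta\}\le\varrho(x,x')\le\min\{K_0\|x-x'\|,\delta\}.
\]
By \eqref{eq_L}, the $1$-Lipschitz functions for $\varrho$ are exactly the elements of $\cL_\delta$. Put $\beta:=\max\{\alpha,1-1/(4K_0)\}<1$. Lemma~\ref{lem_contraction}, in which now $b=0$, and density show that $\alpha Pv(\cdot,a)\in\beta\cL_\delta$ for all $v\in\cL_\delta$. The Kantorovich--Rubinstein duality yields (c) with $L_\varrho=\beta/\alpha$.

\smallskip\noindent
\emph{(c) implies (a).} This is the argument of \cite{NS}. The functions $\bar r(\cdot,a)$ are Lipschitz for $\varrho$ with a common constant $C$. Value iteration shows that $\Vt(\cdot,z)$ is Lipschitz for $\varrho$ with constant $C/(1-\alpha L_\varrho)$. Now apply Lemma~\ref{lem_gap}(i).

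\medskip\noindent
(ii) Let $\mu$ be stratified and let (a) hold. We must prove (b). The idea is to let the agent announce a nominal trajectory and to penalize her for deviating from it. A false announcement of the noise moves the nominal trajectory only along the tangent spaces, so her smallest loss is governed by $\Phi$. Let $K$ be as in Lemma~\ref{lem_W}.

\smallskip\noindent\emph{Step 1: peaks.}
Call $c\in\cW$ a \emph{peak at $y$} if $c(y)=0$ and $c(x)\le-\min\{\|x-y\|,1\}$ for all $x$. For $j\in\N$, let $G_j$ be the set of pairs $(y,p)\in\R^d\times\R^d$ for which some peak $c$ at $y$ satisfies
\begin{equation}\label{eq_peak}
c(x)\le-p\cdot(x-y)\qquad\text{whenever }\|x-y\|<1/j .
\end{equation}
The sets $G_j$ increase with $j$, and they are closed because $\cW$ is compact. Put
\[
\Gamma(y):=\Big\{p~\Big|~(y,p)\in\bigcup\nolimits_jG_j\Big\},\qquad N^*(y,h):=\sup_{p\in\Gamma(y)}p\cdot h .
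\]
By Lemma~\ref{lem_W}, the set $\Gamma(y)$ is convex and lies in the closed ball of radius $K$. It contains the unit ball, because $-\min\{\|\cdot-y\|,1\}\in\cW$. The supremum may therefore be taken over rational $p$, so $N^*$ is Borel. We will prove that
\begin{equation}\label{eq_super}
N^*(x,h)\ge\|h\|+\Phi N^*(x,h)\qquad\text{for all }x,h.
\end{equation}
Induction then gives $N_n\le N^*\le K\|h\|$, which is (b). The inequality is trivial for $h=0$. From now on, fix $x\in\R^d$, $h\ne0$ and $a\in A$.

\smallskip\noindent\emph{Step 2: duality.}
Put $y(\xi):=F(x,a,\xi)$ and $H(\xi):=D_\xi F\,T_\mu(\xi)$. Since $0$ is an interior point of $\Gamma(y(\xi))$, the Hahn--Banach theorem gives
\begin{equation}\label{eq_dual}
\inf_{u\in H(\xi)}N^*(y(\xi),w+u)=\sup\big\{p\cdot w~\big|~p\in\Gamma(y(\xi))\cap H(\xi)^\perp\big\},\qquad w\in\R^d .
\end{equation}
Call a Borel field $p$ \emph{admissible} if $p(\xi)\in\Gamma(y(\xi))\cap H(\xi)^\perp$ for all $\xi$. Let $\mathcal D\subseteq\R^d\times\R^m$ be the closure of the set of pairs
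\begin{equation}\label{eq_pair}
\Big(\int D_xF^\top p\,\D\mu,\ \int D_aF^\top p\,\D\mu\Big),\qquad p\text{ admissible}.
\end{equation}
The set $\mathcal D$ is compact and convex. In \eqref{eq_dual}, it suffices to consider those $p$ that are projections of rational vectors onto $H(\xi)^\perp$. So nearly optimal $p$ can be selected in a Borel way, and
\[
J_{N^*}(x,a,h,b)=\max_{(\bar p,\bar e)\in\mathcal D}\big(\bar p\cdot h+\bar e\cdot b\big).
\]
The expression $\|b\|+\alpha(\bar p\cdot h+\bar e\cdot b)$ is continuous, convex in $b\in C_A(a)$, and affine on the compact convex set $\mathcal D$. By Sion's minimax theorem \cite{Sion}, the infimum over $b$ and the maximum over $\mathcal D$ can be interchanged. Since $C_A(a)$ is a cone, we obtain $(\bar p,\bar e)\in\mathcal D$ with
\begin{equation}\label{eq_saddle}
\alpha\bar p\cdot h=\inf_{b\in C_A(a)}\big\{\|b\|+\alpha J_{N^*}(x,a,h,b)\big\},\qquad-\alpha\bar e\cdot b\le\|b\|\quad\text{for all }b\in C_A(a).
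\end{equation}
Fix an admissible $p$ for which each component of \eqref{eq_pair} is within $\frac14$ of the corresponding component of $(\bar p,\bar e)$.

\smallskip\noindent\emph{Step 3: the supremum of the peaks.}
By Lemma~\ref{lem_tangent}(iv), inner regularity and Lusin's theorem, there are $j\in\N$ and a compact set $E\subseteq\R^k$ with the following properties.
\begin{itemize}
\item We have $K\int_{E^c}(\Lambda+2)\,\D\mu\le\frac14$.
\item The field $p$ is continuous on $E$, and $(y(\xi),p(\xi))\in G_j$ for all $\xi\in E$.
\item The set $E$ is a finite disjoint union of compact sets $E_i\subseteq M_i$, with $T_\mu(\xi)=T_\xi M_i$ on $E_i$.
\end{itemize}
For $\xi\in E$, let $c_\xi$ be a peak at $y(\xi)$ that satisfies \eqref{eq_peak} with $p(\xi)$. Put $v:=\sup_{\xi\in E}c_\xi\in\cW$. Then $v\le0$ everywhere, and $v=0$ on $y(E)$. We claim that for each $\xi\in E$,
\begin{equation}\label{eq_v}
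v(y(\xi)+w)\le-p(\xi)\cdot w+o(\|w\|)\qquad\text{as }w\to0 .
\end{equation}

Let $K\|w\|\le1/j$ and $\xi'\in E$, and put $\zeta:=y(\xi)+w-y(\xi')$. If $\|\zeta\|\ge K\|w\|$, then
\[
c_{\xi'}(y(\xi)+w)\le-K\|w\|\le-p(\xi)\cdot w .
\]
Otherwise, Assumption~\ref{asu_F}(ii) gives $\|\xi-\xi'\|\le C_F(K+1)\|w\|$. For small $w$, the points $\xi$ and $\xi'$ then lie in the same set $E_i$. Hence $y(\xi)-y(\xi')$ is within $o(\|w\|)$ of $H(\xi)$, which is orthogonal to $p(\xi)$. By \eqref{eq_peak} and the continuity of $p$ on $E$,
\[
c_{\xi'}(y(\xi)+w)\le-p(\xi')\cdot\zeta=-p(\xi)\cdot\zeta+o(\|w\|)=-p(\xi)\cdot w+o(\|w\|),
\]
uniformly in these $\xi'$. This proves \eqref{eq_v}.

\smallskip\noindent\emph{Step 4: a peak at $x$.}
For $x'\in\R^d$ and $a'\in A$, put
\[
t:=\|x'-x\|+\|a'-a\|,\qquad\Delta(x',a'):=Pv(x',a')-Pv(x,a)=\int\big(v(F(x',a',\xi))-v(y(\xi))\big)\,\mu(\D\xi).
\]
The integrand is non-positive on $E$, and its absolute value is everywhere at most $K\min\{\Lambda t,2\}$. Hence
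\begin{equation}\label{eq_global}
\Delta(x',a')\le\tfrac14\min\{t,1\}.
\end{equation}
As $t\to0$, \eqref{eq_v} and dominated convergence give
\begin{align*}
\Delta(x',a')&\le-\int_Ep\cdot\big(D_xF(x'-x)+D_aF(a'-a)\big)\,\D\mu+\tfrac14t+o(t)\\
&\le-\bar p\cdot(x'-x)-\bar e\cdot(a'-a)+\tfrac34t+o(t).
\end{align*}
Since $A$ is finite or convex, $a'-a\in C_A(a)$ for small $t$. By \eqref{eq_saddle}, there is thus $t_0\in(0,1]$ such that
\begin{equation}\label{eq_local}
\alpha\Delta(x',a')\le-\alpha\bar p\cdot(x'-x)+2t\qquad\text{whenever }t\le t_0 .
\end{equation}

Since $|Pv(x,a)|\le K\mu(E^c)\le1$, Lemma~\ref{lem_W}(iii) applies to $\rho(x',a'):=-3\min\{t,1\}-\alpha Pv(x,a)$. It shows that
\[
c(x'):=\max_{a'\in A}\big\{-3\min\{t,1\}+\alpha\Delta(x',a')\big\}
\]
defines an element of $\cW$. By \eqref{eq_global}, $c$ is a peak at $x$. The expression in braces is at most $-2t_0$ if $t>t_0$, by \eqref{eq_global}. It is at most $-\alpha\bar p\cdot(x'-x)-t$ if $t\le t_0$, by \eqref{eq_local}. So for all $x'$ close to $x$,
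\[
c(x')\le-\alpha\bar p\cdot(x'-x)-\|x'-x\|.
\]
Therefore $\alpha\bar p+h/\|h\|\in\Gamma(x)$, and \eqref{eq_saddle} yields
\[
N^*(x,h)\ge\|h\|+\inf_{b\in C_A(a)}\big\{\|b\|+\alpha J_{N^*}(x,a,h,b)\big\}.
\]
Taking the supremum over $a\in A$ proves \eqref{eq_super}, and hence (b). The remaining equivalences follow from (i).\qed

\end{document}
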